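# Labelling Algorithms for α-bisubmodular Function Maximization before the constraint is known

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the labels of a nonnegative α-bisubmodular function can be chosen once, before the constraint on the support is known. For every $\alpha\in[0,1]$ we construct a random labelling of the ground set whose restriction to every subset $S$ has expected value at least $\rho(\alpha)$ times the optimum on $S$. For bisubmodular functions the ratio is $2/5$, whereas a uniformly random labelling gives $1/4$. We also prove that no random labelling can always beat $\tau(\alpha)$, which is $(1+\alpha)/4$ for $\alpha\le1/3$ and $\sqrt{\alpha^2+\alpha}-\alpha$ for $\alpha\ge1/3$. The bounds coincide for $0.3\le\alpha\le0.4$, and $\rho(\alpha)\ge0.95\,\tau(\alpha)$ for all $\alpha$. The labelling can be computed in randomized polynomial time, up to an additive error of $\varepsilon$ times the largest singleton value. As a consequence, maximization under any support constraint reduces to monotone submodular maximization under the same constraint, keeping a fraction $\rho(\alpha)-\varepsilon$ of the ratio.

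**Keywords:** α-Bisubmodular function; Universal labelling; Local search; Approximation algorithm

**2010 Mathematics Subject Classification:** 68W25; 90C27

## 1 Introduction

Fix a set $E$ of $n\ge1$ elements and a number $\alpha\in[0,1]$. Write $3^E$ for the set of pairs $\mathrm x=(X_1,X_2)$ of disjoint subsets of $E$. A function $f$ on $3^E$ is *α-bisubmodular* when all $\mathrm x,\mathrm y\in3^E$ satisfy

$$f(\mathrm x)+f(\mathrm y)\ge f(\mathrm x\sqcap\mathrm y)+\alpha f(\mathrm x\sqcup\mathrm y)+(1-\alpha)f(\mathrm x\,\dot\sqcup\,\mathrm y),$$

where, with $Z_i=X_i\cup Y_i$,

$$\mathrm x\sqcap\mathrm y=(X_1\cap Y_1,X_2\cap Y_2),\quad \mathrm x\sqcup\mathrm y=(Z_1\setminus Z_2,Z_2\setminus Z_1),\quad \mathrm x\,\dot\sqcup\,\mathrm y=(Z_1,Z_2\setminus Z_1).$$

The case $\alpha=1$ is bisubmodularity. A solution makes two decisions: it selects a support $X_1\cup X_2$, and it gives each selected element the label 1 or 2.

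For nonnegative submodular functions, Feige, Mirrokni and Vondrák [(7), 2011] showed that a uniformly random set has ratio $1/4$. They improved on this by a local search on a smoothed objective. Buchbinder et al. [(3), 2015] reached the optimal unconstrained ratio $1/2$. For monotone functions under a matroid constraint, Calinescu et al. [(4), 2011] obtained $1-1/e$, and Filmus and Ward [(8), 2014] matched it by a local search on an auxiliary potential.

Ward and Živný [(15), 2016] proved that uniformly random labels give ratio $1/4$ for bisubmodular functions, and that this analysis is tight. Under a matroid constraint, Sakaue [(12), 2017] obtained $1/2$ for monotone $k$-submodular functions. In the non-monotone case, Chen et al. [(6), 2026] obtained $\sqrt2-1$, and Wang, Wang and Yang [(14), 2026] obtained $0.48$. Huber, Krokhin and Powell [(9), 2014] introduced α-bisubmodularity. Iwata, Tanigawa and Yoshida [(10), 2016] gave the unconstrained ratios $2\sqrt\alpha/(1+\sqrt\alpha)^2$ and $8/25$. The paper [(2)] proves that greedy has ratio $\alpha/(2\alpha+1)$ under a matroid constraint.

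The greedy algorithm of [(2)] picks elements and labels together, so its labels depend on the matroid. Yet the constraint concerns only the support, and [(2)] shows that enlarging a support never lowers the best value on it. This suggests a question: *can one labelling serve all constraints at once?* Put

$$g(S)=\max\{f(\mathrm x):X_1\cup X_2\subseteq S\}.$$

Call a random labelling $\mathrm z$ of $E$ *$c$-universal* if its restrictions satisfy

$$\mathbb E\,f(\mathrm z|_S)\ge c\,g(S)\qquad\text{for every }S\subseteq E. \tag{1.1}$$

The distribution of $\mathrm z$ may depend on $f$ but not on $S$, and no label may be changed or removed once $S$ is revealed. Applying the theorem of Ward and Živný to each $S$ gives $c=1/4$ when $\alpha=1$. We know of no better earlier bound.

In this paper we determine the best constant in (1.1) for nonnegative $f$, exactly when $0.3\le\alpha\le0.4$ and within five percent for every other $\alpha$. Some values are as follows.

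| $\alpha$ | $0$ | $0.3$ | $1/3$ | $0.4$ | $1$ |
|---|---|---|---|---|---|
| achieved (Section 3) | $0.237$ | $0.325$ | $1/3$ | $0.348\ldots$ | $2/5$ |
| upper bound (Section 4) | $1/4$ | $0.325$ | $1/3$ | $0.348\ldots$ | $\sqrt2-1$ |

Searching on a smoothed potential and returning a mixture are ideas from [(7)] and [(8)]. Here the search makes all labels harmless on the whole of $E$, and therefore on every subset. A pair of differential inequalities then bounds the cost of the smoothing. Section 5 applies the result to constrained maximization.

## 2 Preliminaries

Throughout, $f:3^E\to\mathbb R_+$ is α-bisubmodular and is given by an evaluation oracle. We view $\mathrm x$ as a vector in $\{0,1,2\}^E$, with $\operatorname{supp}(\mathrm x)=X_1\cup X_2$. A *labelling* is a vector with support $E$. The restriction $\mathrm x|_S$ sets the entries outside $S$ to $0$. We write $\mathrm x\preceq\mathrm y$ when $\mathrm x$ is a restriction of $\mathrm y$.

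For $e\notin\operatorname{supp}(\mathrm x)$, let $\Delta_{e,i}f(\mathrm x)$ be the gain from giving $e$ the label $i$. The definition implies orthant submodularity and α-pairwise monotonicity:

$$\Delta_{e,i}f(\mathrm x)\ge\Delta_{e,i}f(\mathrm y)\quad(\mathrm x\preceq\mathrm y),\qquad \alpha\Delta_{e,1}f(\mathrm x)+\Delta_{e,2}f(\mathrm x)\ge0. \tag{2.1}$$

Conversely, for $\alpha\in(0,1]$ these two properties imply α-bisubmodularity [(9)]. With $\Lambda=\max_eg(\{e\})$, the first property gives $0\le f\le n\Lambda$.

We use the multilinear extension [(16)]. A *point* is a vector $u=(u_{e,i})\ge0$ with $u_{e,1}+u_{e,2}\le1$ for each $e$. Let $F(u)$ be the expected value of $f$ when each $e$ independently receives label $i$ with probability $u_{e,i}$, and otherwise no label. Members of $3^E$ are identified with 0/1 points.

The derivative $\partial_{e,i}F(u)$ is the expectation of $\Delta_{e,i}f$ over the other elements, so it does not depend on the two coordinates of $e$. By (2.1),

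$$\nabla F(u)\ge\nabla F(v)\quad(u\le v),\qquad \alpha\,\partial_{e,1}F+\partial_{e,2}F\ge0. \tag{2.2}$$

Hence, for $u\le v$, the function $F$ is concave on the segment from $u$ to $v$, and

$$F(v)-F(u)\ge\langle\nabla F(v),v-u\rangle. \tag{2.3}$$

Two facts about optimal solutions will be needed.

**Lemma 2.1.** For each $S\subseteq E$ there is $\mathrm o$ with support $S$ and $f(\mathrm o)=g(S)$. For such an $\mathrm o$, the function $T\mapsto f(\mathrm o|_T)$ is monotone and submodular on the subsets of $S$.

*Proof.* By (2.1), an unlabelled element always has a label of nonnegative gain. So a maximizer extends to support $S$, as in [(2)]. Submodularity follows from (2.1). Optimality gives $f(\mathrm o)\ge f(\mathrm o|_{S\setminus\{e\}})$ for each $e\in S$, and submodularity then makes every marginal nonnegative. □

**Lemma 2.2.** Let $\alpha>0$, let $\mathrm o$ be as in Lemma 2.1, and let $B\subseteq S$. If $\mathrm x$ has support $S$ and agrees with $\mathrm o$ outside $B$, then $f(\mathrm x)\ge f(\mathrm o)-(1+1/\alpha)f(\mathrm o|_B)$.

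*Proof.* Turn $\mathrm o$ into $\mathrm x$ by relabelling, in order, the elements $e_1,\dots,e_k$ on which they differ. Put

$$d_j=f(\mathrm o|_{\{e_j,\dots,e_k\}})-f(\mathrm o|_{\{e_{j+1},\dots,e_k\}})\ge0.$$

At step $j$ the old label has marginal at most $d_j$. By (2.1), the new label has marginal at least $-d_j/\alpha$. So the step loses at most $(1+1/\alpha)d_j$. Finally, $\sum_jd_j\le f(\mathrm o|_B)$ by Lemma 2.1. □

The algorithm has two parameters. Call $(s,p)$ *admissible* if $0\le s\le1$, $0<p\le1/2$ and $p^\alpha\ge1-p$. Put

$$\ell(p)=\int_p^1t^{\alpha-1}\,dt.$$

Since $\alpha\ell(p)=1-p^\alpha$, the last admissibility condition says that $\alpha\ell(p)\le p$. Define

$$R(s,p)=\min\left\{sp,\ \ 1-sp\,(1+\ell(p)),\ \ \frac{\alpha+sp\,(1-\alpha-p)}{1+\alpha}\right\}, \tag{2.4}$$

and let $\rho(\alpha)$ be the maximum of $R$ over admissible pairs. Also define

$$\tau(\alpha)=\begin{cases}(1+\alpha)/4,&0\le\alpha\le1/3,\\ \sqrt{\alpha^2+\alpha}-\alpha,&1/3\le\alpha\le1.\end{cases}$$

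For a labelling $\sigma$, let $\sigma^p$ be the point that gives each $e$ the label $\sigma(e)$ with probability $1-p$, and the other label with probability $p$. The *score* of label $i$ at $e$ is

$$M_{e,i}(\sigma)=s(1-p)\,\partial_{e,i}F(\sigma^p)+(1-s)\,\partial_{e,i}F(\sigma).$$

The *LABEL* algorithm, with tolerance $\delta\ge0$:

- step 1: $\sigma\leftarrow$ any labelling
- step 2: while some $e$ has $M_{e,\sigma(e)}(\sigma)<-\delta$, change the label of $e$
- step 3: $\mathrm z\leftarrow\sigma$
- step 4: with probability $s$, change each label of $\mathrm z$ independently with probability $p$
- step 5: return $\mathrm z$

## 3 Lower bound

In this section we analyse *LABEL* and then evaluate its ratio.

**Theorem 3.1.** Let $\alpha\in[0,1]$, let $f:3^E\to\mathbb R_+$ be α-bisubmodular, and let $(s,p)$ be admissible.

1. With $\delta=0$, *LABEL* terminates and its output is $R(s,p)$-universal. In particular, $f$ has a $\rho(\alpha)$-universal labelling.
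2. For $\varepsilon\in(0,1)$, a randomized implementation of steps 1 and 2 runs in time polynomial in $n$ and $1/\varepsilon$. With probability at least $1-\varepsilon$, it finds a $\sigma$ for which steps 3 to 5 give $\mathbb Ef(\mathrm z|_S)\ge R(s,p)g(S)-\varepsilon\Lambda$ for all $S\subseteq E$.

*Proof.* **Termination.** For $p<1/2$ put

$$G(\sigma)=\frac{F(\sigma^p)-F(\sigma^{1/2})}{1-2p},$$

and for $p=1/2$ take the limit. Let $\Gamma(\sigma)=s(1-p)G(\sigma)+(1-s)f(\sigma)$.

The point $\sigma^{1/2}$ does not depend on $\sigma$. Changing the label of $e$ from $i$ to $j$ therefore changes $G$ by $(\partial_{e,j}F-\partial_{e,i}F)(\sigma^p)$, and changes $\Gamma$ by $M_{e,j}-M_{e,i}$.

By (2.2), $\alpha M_{e,1}+M_{e,2}\ge0$, so at most one of the two scores is negative. Replacing a label with score $M_{e,i}<0$ thus raises $\Gamma$ by at least $|M_{e,i}|$. There are finitely many labellings, so the loop ends, with

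$$M_{e,\sigma(e)}(\sigma)\ge-\delta\qquad\text{for all }e\in E. \tag{3.1}$$

**Removing the labels that disagree with the optimum.** Fix $S$ and take $\mathrm o$ from Lemma 2.1. Put

$$B=\{e\in S:\sigma(e)=\mathrm o(e)\},\quad A=S\setminus B,\quad a=f(\mathrm o),\quad b=f(\mathrm o|_B).$$

Then $0\le b\le a$. Let $P=p\,\mathrm o|_A+\sigma^p|_B$, so that $\sigma^p|_S=P+(1-p)\,\sigma|_A$. By (2.3) and then (2.2),

$$F(\sigma^p|_S)\ge F(P)+(1-p)\sum_{e\in A}\partial_{e,\sigma(e)}F(\sigma^p),$$

$$f(\sigma|_S)\ge b+\sum_{e\in A}\partial_{e,\sigma(e)}F(\sigma).$$

Combine these with weights $s$ and $1-s$, and use (3.1):

$$\mathbb Ef(\mathrm z|_S)\ge sF(P)+(1-s)b-n\delta. \tag{3.2}$$

**Two differential inequalities.** For $e\in B$, call $\mathrm o(e)$ the right label and the other one the wrong label. For $t\in[p,1]$ put

$$w_e(t)=\begin{cases}t,&\mathrm o(e)=2,\\ p^{1-\alpha}t^\alpha,&\mathrm o(e)=1.\end{cases}$$

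Note that $w_e(p)=p$ and $w_e(t)\le t$. Let $y(t)$ be the point supported on $B$ with mass $w_e(t)$ on the wrong label and $1-w_e(t)$ on the right label. Let $y_0(t)$ keep only the masses on the right labels. Define

$$U=F(\mathrm o|_A+y),\quad U_0=F(\mathrm o|_A+y_0),\quad V=F(y),\quad V_0=F(y_0).$$

Since $y(p)=\sigma^p|_B$, concavity gives

$$F(P)\ge pU(p)+(1-p)V(p). \tag{3.3}$$

We claim that

$$tU'\le(1+\alpha)(U-U_0),\qquad tV'\le(V-V_0)+\alpha(U-U_0). \tag{3.4}$$

Let $u_e^+,u_e^-$ be the derivatives of $F$ at $\mathrm o|_A+y(t)$ for the right and the wrong label of $e$. Let $v_e^+,v_e^-$ be those at $y(t)$. Then $u_e^\pm\le v_e^\pm$ by (2.2), and

$$U'=\sum_{e\in B}w_e'(u_e^--u_e^+),\qquad V'=\sum_{e\in B}w_e'(v_e^--v_e^+).$$

If $\mathrm o(e)=2$, then $tw_e'=w_e$ and $-v_e^+\le-u_e^+\le\alpha u_e^-$. Hence

$$tw_e'(u_e^--u_e^+)\le(1+\alpha)w_eu_e^-,\qquad tw_e'(v_e^--v_e^+)\le w_e(v_e^-+\alpha u_e^-). \tag{3.5}$$

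If $\mathrm o(e)=1$, then $tw_e'=\alpha w_e$ and $-\alpha v_e^+\le-\alpha u_e^+\le u_e^-$. This gives the first inequality of (3.5) at once. It also gives the second, because $\alpha v_e^-+u_e^-\le v_e^-+\alpha u_e^-$.

By (2.3), $\sum_ew_eu_e^-\le U-U_0$ and $\sum_ew_ev_e^-\le V-V_0$. Summing (3.5) over $B$ proves (3.4).

**Integration.** Take the weights

$$\nu(t)=\frac{p(1-p)}t,\qquad \mu(t)=\left(\frac pt\right)^{1+\alpha}-\nu(t).$$

Admissibility gives $\mu\ge0$ on $[p,1]$. Moreover,

$$\mu(p)=p,\quad \nu(p)=1-p,\quad -t\nu'=\nu,\quad -t\mu'=(1+\alpha)\mu+\alpha\nu.$$

In particular $\mu',\nu'\le0$, and (3.4) yields

$$(\mu U+\nu V)'\le\mu'U_0+\nu'V_0. \tag{3.6}$$

We have $(1-t)\,\mathrm o|_B\le y_0(t)\le\mathrm o|_B$. Lemma 2.1 and concavity therefore give

$$V_0(t)\ge(1-t)b,\qquad U_0(t)\ge(1-t)a+tf(\mathrm o|_A)\ge a-tb,$$

where the last step uses $f(\mathrm o|_A)+b\ge a$.

Insert these bounds into (3.6) and integrate over $[p,1]$. Use $V(1)\ge0$ and the identities

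$$\nu(p)-\nu(1)=(1-p)^2,\qquad \int_p^1t(\mu+\nu)'\,dt=-(1+\alpha)p\,\ell(p).$$

Writing $\mu_1=\mu(1)=p(p-\alpha\ell(p))\ge0$, we obtain from (3.3)

$$F(P)\ge\mu_1U(1)+(p-\mu_1)a+\big[(1-p)^2-(1+\alpha)p\,\ell(p)\big]b. \tag{3.7}$$

**The ratio.** If $a=0$ there is nothing to prove, so let $\beta=b/a\in[0,1]$. Suppose first that $\alpha>0$. Nonnegativity and Lemma 2.2 give

$$U(1)\ge a\max\{0,\ 1-(1+1/\alpha)\beta\}.$$

With (3.7), this bounds $(sF(P)+(1-s)b)/a$ from below by a piecewise linear function $J(\beta)$. Its only possible breakpoint is $\alpha/(1+\alpha)$. Substitution gives

$$J(0)=sp,\qquad J(1)=1-sp(1+\ell(p)),\qquad J\Big(\frac\alpha{1+\alpha}\Big)=\frac{\alpha+sp(1-\alpha-p)}{1+\alpha}.$$

Thus $J\ge R(s,p)$ on $[0,1]$. If $\alpha=0$, use only $U(1)\ge0$. The resulting bound is linear in $\beta$, and its values at $0$ and $1$ are the third and second terms of (2.4).

In both cases, (3.2) becomes

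$$\mathbb Ef(\mathrm z|_S)\ge R(s,p)\,g(S)-n\delta.$$

Taking $\delta=0$ proves part 1.

**Running time.** Assume $\Lambda>0$, since otherwise $f=0$, and let $\delta=\varepsilon\Lambda/n$. In each iteration, estimate the scores to within $\delta/4$ by sampling. Change a label when its estimated score is below $-\delta/2$. If all estimates are accurate, each change raises $\Gamma$ by at least $\delta/4$, and (3.1) holds at the end.

Since $|\partial_{e,1}F-\partial_{e,2}F|\le n\Lambda$, the mean value theorem gives $|G|\le n^2\Lambda/2$. So $\Gamma$ varies by at most $2n^2\Lambda$, and at most $8n^3/\varepsilon$ changes occur. We stop if this number is exceeded.

Each sample lies in $[-n\Lambda,n\Lambda]$. By Hoeffding's inequality and a union bound, $O(n^4\varepsilon^{-2}\log(2n/\varepsilon))$ samples per score make all estimates accurate with probability at least $1-\varepsilon$. □

**Theorem 3.2.** The ratio $\rho$ has the following properties.

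1. $\rho(\alpha)\ge\dfrac{\alpha+\sqrt\alpha}{2\alpha+2\sqrt\alpha+1}$ for $0<\alpha\le1$. In particular, $\rho(1)\ge2/5$.
2. $\rho(\alpha)\ge\tau(\alpha)$ for $0.3\le\alpha\le0.4$.
3. $\rho(\alpha)\ge0.95\,\tau(\alpha)$ for $0\le\alpha\le1$.

*Proof.* Suppose $\alpha>0$, the pair $(s,p)$ is admissible, and $sp=\alpha/(2\alpha+p)$. Then the third term of (2.4) equals $sp$. The second is at least $sp$, because $\ell(p)\le p/\alpha$. Hence

$$R(s,p)=\frac{\alpha}{2\alpha+p}. \tag{3.8}$$

*Part 1.* Put $r=\sqrt\alpha$, $p=r/(1+r)$ and $s=(1+r)^2/(2r^2+2r+1)\le1$. The condition $p^\alpha\ge1-p$ follows from $r^2\ln(1+1/r)\le r\ln2\le\ln(1+r)$. Now (3.8) applies and gives the stated value.

*Part 2.* Take $s=1$. For $1/3\le\alpha\le0.4$, let $p=\tau(\alpha)\in[1/3,0.35]$. Then $p^2+2\alpha p=\alpha$, and admissibility reads

$$p^2\ln\frac1p\le(1-2p)\ln\frac1{1-p}.$$

On $[1/3,0.35]$ the left side increases and the right side decreases. At $0.35$ they equal $0.1286\ldots$ and $0.1292\ldots$. So the pair is admissible, and (3.8) gives $R=p$.

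For $0.3\le\alpha\le1/3$, let $p=(1-\alpha)/2\in[1/3,0.35]$. This is admissible, since $p^\alpha\ge3^{-1/3}>2/3$. The third term of (2.4) is $(1+\alpha)/4\le1/3$, and the first is at least $1/3$. The second increases with $\alpha$ and decreases with $p$. It is therefore at least its value $0.3347\ldots$ at $(\alpha,p)=(0.3,0.35)$.

*Part 3.* For $\alpha\le0.3$ take $s=1$, with $p=0.39$ on $[0,0.05]$ and $p=0.37$ on $[0.05,0.3]$. Both choices are admissible. For fixed $p$, each term of (2.4) is concave in $\alpha$, while $\tau$ is linear here. So it suffices to check the endpoints:

| $(\alpha,p)$ | $(0,0.39)$ | $(0.05,0.39)$ | $(0.05,0.37)$ | $(0.3,0.37)$ |
|---|---|---|---|---|
| $R(1,p)\ge$ | $0.2379$ | $0.2512$ | $0.2520$ | $0.3119$ |
| $0.95\,\tau(\alpha)\le$ | $0.2375$ | $0.2494$ | $0.2494$ | $0.3088$ |

Part 2 covers $[0.3,0.4]$. For $\alpha\ge0.4$, let $m$ be the bound in part 1, and put $\theta=\alpha^{-1/2}\ge1$ and $c=\sqrt{1+\theta^2}$. Then $1/m=1+\theta+1/(1+\theta)$ and $1/\tau=1+c$. Therefore

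$$\frac\tau m-1=\frac{\theta^2}{(1+\theta)(\theta+c)(1+c)^2}\le\frac{\theta}{4(1+c)^2}\le\frac1{20}.$$

The last step uses $2c\ge1+\sqrt3\,\theta$, which gives $(1+c)^2\ge3+\theta^2+\sqrt3\,\theta\ge3\sqrt3\,\theta$. Hence $m\ge\frac{20}{21}\tau$. □

For $\alpha=1$ the parameters are $s=4/5$ and $p=1/2$. The output is then uniformly random with probability $4/5$, and equals the single labelling $\sigma$ with probability $1/5$.

## 4 Upper bound

In this section we show that $\tau(\alpha)$ cannot be exceeded, even with full knowledge of $f$ and unlimited time. The layered construction is inspired by acyclic digraphs whose largest directed cut contains about a quarter of the arcs [(1)].

**Theorem 4.1.** For every $\alpha\in[0,1]$ and $\varepsilon>0$ there is a nonnegative α-bisubmodular function $f$ with the following property. For every random $\mathrm z\in3^E$, some set $S$ with $g(S)>0$ satisfies

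$$\mathbb Ef(\mathrm z|_S)\le(\tau(\alpha)+\varepsilon)\,g(S).$$

Together with Section 3, this shows that the best constant in (1.1) is exactly $\tau(\alpha)$ for $0.3\le\alpha\le0.4$.

*Proof.* Write $\tau=\tau(\alpha)$. Let $\kappa=1$ if $\alpha\le1/3$, and $\kappa=1/(2\tau+\alpha)\le1$ otherwise. For all real $t$,

$$Q(t):=t(1-\kappa t)+\alpha\kappa(1-t)\le(1+\alpha\kappa)\tau. \tag{4.1}$$

Indeed, in the first case $Q(t)=(1-t)(t+\alpha)\le(1+\alpha)^2/4$. In the second,

$$Q(t)/\kappa=2\tau t-t^2+\alpha\le\tau^2+\alpha=\tau(2\tau+2\alpha).$$

**The function.** Fix integers $L,K\ge2$. The ground set consists of levels $1,\dots,L$, built in this order. Level $i$ is a disjoint union of blocks of size $K^{2i}$.

A *type* for level $i$ is a tuple $(\mathcal D_1,\dots,\mathcal D_{i-1})$, where $\mathcal D_j$ is a set of $K^{2(i-j)-1}$ blocks of level $j$. Level $i$ has $K^{2L}$ blocks of each type. Level 1 has only the empty type.

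For an element $e$ of level $i$, let $N(e)$ be the union of the blocks listed in the type of its block. Thus $N(e)$ contains exactly $K^{2i-1}$ elements of each lower level. With $N(X)=\bigcup_{e\in X}N(e)$, define

$$f(X_1,X_2)=\sum_{v\in E}\mathbf 1[v\in N(X_1)]\,\big(1-\kappa\mathbf 1[v\in X_1]\big)+\alpha\kappa|X_2|.$$

This function is nonnegative. Since $e\notin N(e)$, its marginals are $\Delta_{e,2}f=\alpha\kappa$ and

$$\Delta_{e,1}f=\sum_{v\in N(e)\setminus N(X_1)}\big(1-\kappa\mathbf 1[v\in X_1]\big)-\kappa\mathbf 1[e\in N(X_1)].$$

The latter is nonincreasing in $X_1$ and is at least $-\kappa$. So (2.1) holds, and $f$ is α-bisubmodular for $\alpha>0$. The case $\alpha=0$ follows by letting $\alpha\to0$ in the defining inequality.

**The test sets.** For $e$ in a level $i\ge2$, let $S_e=\{e\}\cup N(e)$ and $m=|N(e)|$. Giving label 1 to $e$ and label 2 to $N(e)$ shows that

$$g(S_e)\ge(1+\alpha\kappa)m. \tag{4.2}$$

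All elements of a block share the same set $N(\cdot)$, whose size is at most $L/K$ times the size of the block. Hence $|N(N(e))|\le mL/K$.

Fix $\mathrm x\in3^E$, and let $\xi_e$ be the fraction of $N(e)$ that has label 1. Bounding the summand of each $v\in N(N(e))$ by 1, and using $m\ge K$, we get

$$\frac{f(\mathrm x|_{S_e})}m\le\mathbf 1[\mathrm x(e)=1]\,(1-\kappa\xi_e)+\alpha\kappa(1-\xi_e)+\frac{L+1}K. \tag{4.3}$$

Let $x_j$ be the fraction of level $j$ that has label 1. For $2\le i\le L+1$ put $t_i=(x_1+\dots+x_{i-1})/(i-1)$.

Choose $e$ uniformly in level $i$. Each $\mathcal D_j$ is then a uniform sample, without replacement, of at least $K$ blocks. Consequently $\mathbb E\xi_e=t_i$ and $\mathbb E|\xi_e-t_i|\le K^{-1/2}$. Averaging (4.3) gives

$$\mathbb E_e\frac{f(\mathrm x|_{S_e})}m\le Q(t_i)+(x_i-t_i)(1-\kappa t_i)+\frac1{\sqrt K}+\frac{L+1}K. \tag{4.4}$$

**Averaging over levels.** Put $d_i=t_{i+1}-t_i=(x_i-t_i)/i$, so that $|d_i|\le1/i$. With $W(t)=t-\kappa t^2/2$,

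$$\sum_{i=2}^L\frac{(x_i-t_i)(1-\kappa t_i)}i=W(t_{L+1})-W(t_2)+\frac\kappa2\sum_{i=2}^Ld_i^2\le2.$$

Let $H=\sum_{i=2}^L1/i$. Choose a level $i\ge2$ with probability $1/(iH)$, and then choose $e$ uniformly in it. By (4.1), (4.2) and (4.4), every $\mathrm x$ satisfies

$$\mathbb E_e\frac{f(\mathrm x|_{S_e})}{g(S_e)}\le\tau+\frac2H+\frac1{\sqrt K}+\frac{L+1}K.$$

Take first $L$ and then $K$ so large that the right side is at most $\tau+\varepsilon$. The distribution of $e$ does not depend on $\mathrm x$. We may therefore average over $\mathrm x=\mathrm z$, and some $S_e$ has the required property. □

## 5 Constrained case

In this section we use universal labellings to remove the labels from constrained problems. Let $\mathcal F\subseteq2^E$ be any family of feasible supports, not necessarily closed under subsets. We assume that elements lying in no feasible support have been deleted. Consider

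$$\max\ f(\mathrm x)\qquad\text{s.t.}\quad\operatorname{supp}(\mathrm x)\in\mathcal F. \tag{5.1}$$

**Theorem 5.1.** Let $\alpha\in[0,1]$ and let $f:3^E\to\mathbb R_+$ be α-bisubmodular.

1. There is a monotone submodular function $h$ with $\rho(\alpha)g\le h\le g$. For $\alpha=1$ this gives $h\le g\le\frac52h$.
2. Suppose that an algorithm $\mathcal A$ has expected ratio $\gamma$ for maximizing nonnegative monotone submodular functions over $\mathcal F$ in the value oracle model. Then, for each $\varepsilon>0$, problem (5.1) has a randomized algorithm with expected ratio $(\rho(\alpha)-\varepsilon)\gamma$. It calls $\mathcal A$ once. Its remaining work, and its answer to each query of $\mathcal A$, take time polynomial in $n$ and $1/\varepsilon$.

*Proof.* Let $\mathrm z$ be $\rho(\alpha)$-universal and put $\psi(S)=\mathbb Ef(\mathrm z|_S)$. This function is submodular by (2.1), and $\rho(\alpha)g\le\psi\le g$.

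Take its classical monotonization $h(S)=\min_{T\supseteq S}\psi(T)$ (see [(11)]), which is clearly monotone. If $T$ and $T'$ attain the minima for $S$ and $S'$, then

$$h(S)+h(S')\ge\psi(T\cup T')+\psi(T\cap T')\ge h(S\cup S')+h(S\cap S').$$

Also $h\le\psi\le g$, and $h\ge\rho(\alpha)g$ because $g$ is monotone. This proves part 1.

For part 2, assume $\varepsilon<\rho(\alpha)$ and let $\eta=\varepsilon/4$. Find $\sigma$ by Theorem 3.1(2) with accuracy $\eta$. Draw $k=O((n+\log(1/\eta))/\eta^2)$ independent outputs $\mathrm z_1,\dots,\mathrm z_k$ of steps 3 to 5, and now let $\psi(S)=\frac1k\sum_jf(\mathrm z_j|_S)$.

Each value $f(\mathrm z_j|_S)$ lies in $[0,g(S)]$. By Hoeffding's inequality and a union bound over all $2^n$ sets, with overall probability at least $1-2\eta$,

$$\psi(S)\ge(\rho(\alpha)-\eta)g(S)-\eta\Lambda\qquad\text{for all }S.$$

The monotonization $h$ of $\psi$ then satisfies the same bound. It is always nonnegative, monotone and submodular. Each of its values is found by one submodular minimization, which takes polynomial time [(13)].

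Run $\mathcal A$ on $h$ to obtain $S\in\mathcal F$, and return the best of the vectors $\mathrm z_j|_S$. Its value is at least $\psi(S)\ge h(S)$. By Lemma 2.1, the optimum of (5.1) is $\mathrm{OPT}=\max_{T\in\mathcal F}g(T)\ge\Lambda$. The expected value is therefore at least

$$(1-2\eta)\,\gamma\,(\rho(\alpha)-2\eta)\,\mathrm{OPT}\ge(\rho(\alpha)-\varepsilon)\,\gamma\,\mathrm{OPT}.\qquad\square$$

For a single matroid, specialized algorithms such as [(14)] for $\alpha=1$ do better than this reduction. Its advantage is that it needs no structure in $\mathcal F$. For example, $\mathcal F$ may consist of the vertex sets of walks of bounded length between two given vertices of a digraph. The quasi-polynomial logarithmic approximation of Chekuri and Pál [(5)] then extends to all nonnegative α-bisubmodular objectives, with a constant loss that is uniform in $\alpha$.

## 6 Conclusion

The labels of a nonnegative α-bisubmodular function can be fixed before the support is known. The best ratio for doing so lies between $0.95\,\tau(\alpha)$ and $\tau(\alpha)$, and equals $\tau(\alpha)$ for $0.3\le\alpha\le0.4$. We have not determined it for all $\alpha$. In particular, for bisubmodular functions it lies in $[2/5,\sqrt2-1]$. Theorem 4.1 concerns labellings only, so it does not show that the constants in Theorem 5.1 are optimal.

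## References

[1] Alon N, Bollobás B, Gyárfás A, Lehel J, Scott A. (2007). Maximum directed cuts in acyclic digraphs. Journal of Graph Theory, 55(1): 1-13.

[2] Approximation algorithms for α-bisubmodular function maximization subject to matroid constraint. Manuscript, authors not named.

[3] Buchbinder N, Feldman M, Naor J, Schwartz R. (2015). A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM Journal on Computing, 44(5): 1384-1402.

[4] Calinescu G, Chekuri C, Pál M, Vondrák J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. SIAM Journal on Computing, 40(6): 1740-1766.

[5] Chekuri C, Pál M. (2005). A recursive greedy algorithm for walks in directed graphs. Proceedings of FOCS: 245-253.

[6] Chen S, Chen S, Gao S, Jiang Z, Wang C, Yang W. (2026). Beyond 1/3-approximation: random greedy for constrained k-submodular maximization. arXiv:2609.15677.

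[7] Feige U, Mirrokni V S, Vondrák J. (2011). Maximizing non-monotone submodular functions. SIAM Journal on Computing, 40(4): 1133-1153.

[8] Filmus Y, Ward J. (2014). Monotone submodular maximization over a matroid via non-oblivious local search. SIAM Journal on Computing, 43(2): 514-542.

[9] Huber A, Krokhin A, Powell R. (2014). Skew bisubmodularity and valued CSPs. SIAM Journal on Computing, 43(3): 1064-1084.

[10] Iwata S, Tanigawa S, Yoshida Y. (2016). Improved approximation algorithms for k-submodular function maximization. Proceedings of SODA: 404-413.

[11] Lovász L. (1983). Submodular functions and convexity. Mathematical Programming: The State of the Art. Springer: 235-257.

[12] Sakaue S. (2017). On maximizing a monotone k-submodular function subject to a matroid constraint. Discrete Optimization, 23: 105-113.

[13] Schrijver A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. Journal of Combinatorial Theory, Series B, 80(2): 346-355.

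[14] Wang Z, Wang Y, Yang W. (2026). An analytic 0.48-approximation for non-monotone k-submodular maximization under a matroid constraint. arXiv:2610.20140.

[15] Ward J, Živný S. (2016). Maximizing k-submodular functions and beyond. ACM Transactions on Algorithms, 12(4): 1-26.

[16] Zhou H, Huang L, Wang B. (2025). Improved approximation algorithms for k-submodular maximization via multilinear extension. Proceedings of ICLR.
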